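# Preprocessing Under Uncertainty: Deterministic Kernels for Linear Matroid Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider two matroids given by matrices over the same field $\mathbb F$, where the presence of $k$ elements is uncertain. Fafianie, Hols, Kratsch, and Quyen (MFCS 2016) encoded the maximum size of a common independent set, for all $2^k$ instantiations, in a $2k\times 2k$ matrix. Their algorithm is randomized and needs a field of size exponential in $k$.

We give a deterministic polynomial-time preprocessing for every field. It returns an instance of LINEAR MATROID INTERSECTION over the same field and preserves all $2^k$ optimum values up to a known offset. The instance has $\mathcal O(k^2)$ elements if $|\mathbb F|\ge 16k+9$, and $\mathcal O(k^6)$ elements in general. For integer weights in $\{0,\dots,W\}$, of which $k$ are uncertain, we obtain a deterministic encoding by $(kW)^{\mathcal O(1)}$ field elements and an offset, in time polynomial in the input size and $W$.

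**Keywords and phrases** preprocessing, uncertainty, matroid intersection, derandomization, mixed matrices

## 1 Introduction

Assadi et al. [1] and Fafianie et al. [9] asked how far an instance of a tractable problem can be shrunk before a small part of it is known. If $k$ bits are uncertain, the goal is to compute, in polynomial time, an object of size polynomial in $k$ that determines the optimum for every value of these bits.

Fafianie, Hols, Kratsch, and Quyen [8, Theorem 6] achieved this for LINEAR MATROID INTERSECTION with a set $F$ of $k$ uncertain elements. The optimum is determined by the rank of a matrix with one variable per element. They substitute random values for the variables outside $F$ and eliminate down to a $2k\times 2k$ matrix. For matroids of rank $r$ and error probability $2^{-p}$, they require a field with at least $2^p(r+k)2^k$ elements. They also give preprocessing that returns an instance of the same problem for gammoids and arborescences, and they leave the weighted case open.

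Derandomizing this substitution runs into a known difficulty. Values that work for all instantiations at once would give a linear representation of any transversal matroid, and no deterministic polynomial-time construction of such a representation is known (see [11, 16]). Simultaneous matrix completion [13] does not help, since its running time and field size grow with the number of matrices, here $2^k$.

Koana and Kumabe [16] recently avoided this difficulty for graphs. Building on the NC algorithm for bipartite matching [5, 17], they represent gammoids approximately by blocks of columns and derandomize the cut-covering lemma of Kratsch and Wahlström [18]. That lemma underlies the gammoid result of [8]. The blocks grow with the input, so they do not themselves form a small encoding; the reduction in size comes from bypassing vertices of a graph. To our knowledge, no deterministic polynomial-time encoding of size polynomial in $k$ was known for general linear matroids.

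There is, however, no need to substitute for all variables. As an illustration, let $H$ be an unknown scalar and suppose that we must keep an expression nonzero. In $x_1+\dots+x_n+H$ we can set all variables but one to $0$. In $x_1\cdots x_n+H$ the value $0$ is not allowed, but we can set all variables but one to $1$. We show that something similar is always possible: as long as there are many variables, one of them has a value that is harmless for every instantiation, and such a value can be found efficiently.

**Our work.** We reduce the number of variables in a symbolic matrix with an uncertain $k\times k$ block (Section 3) and apply this to matroid intersection (Section 4). Section 5 lists some open problems.

*Matroid intersection.* Our main result, Theorem 10, is a deterministic polynomial-time preprocessing for two matroids represented over a common field $\mathbb F$. It returns two matroids represented over $\mathbb F$, so, for example, binary matroids stay binary. They have $\mathcal O(k^2)$ elements if $|\mathbb F|\ge16k+9$ and $\mathcal O(k^6)$ elements otherwise. This removes both the randomness and the assumption on the field from the theorem of [8]. Our output is larger than their $2k\times2k$ matrix, but a matrix of that size can be obtained from it by a final random substitution over a large field. For integer weights bounded by $W$ we answer the weighted question of [8] with polynomial dependence on $W$ (Theorem 13).

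*Mixed matrices.* If a value is harmful for a variable, then there are a left and a right kernel whose supports, among the variables, meet only in that variable. We express this by an explicit system of equations that does not mention the instantiation. For fields with at least $16k+9$ elements, a local search and a dimension count produce a system that is provably unsolvable. For smaller fields we show that the three values $0$, $1$, and $\infty$ suffice: for all but $\mathcal O(k^6)$ variables, one of the three systems can be refuted by linear algebra.

**Further related work.** Several ingredients come from earlier work. Bounding the number of essential objects by the dimension of a tensor product is the method of representative sets [18], and its use with blocks of columns is due to Koana and Kumabe [16]. Lemma 6 is a variant of the folded Wronskian argument of Guruswami and Kopparty [12], whose use in place of generic matrices follows [3, 5]. Improving an evaluation one variable at a time is an idea of Geelen [10]. Section 3.4 uses Nullstellensatz refutations and their dual designs [2, 4], combined over disjoint sets of unknowns as in feasible interpolation [21]. Related problems include sensitivity oracles for linear matroid parity [6] and kernels for matroid intersection parameterized by solution size [14].

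## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and assume $k\ge1$. For matrices $A,B$ with columns $a_e,b_e$ indexed by a set $E$, and for $F'\subseteq E$, let $\lambda(A,B;F')$ be the maximum size of a subset of $E\setminus F'$ whose columns are independent in both matrices.

A *mixed matrix* over a field $\mathbb K$ is a matrix $M(x)=M_0+\sum_{e=1}^n x_ea_eb_e^T$, where $M_0,a_e,b_e$ are over $\mathbb K$ and the variables $x_e$ are independent indeterminates. Its rank is taken over $\mathbb K(x)$. *Pivoting* on a nonsingular submatrix means passing to its Schur complement, which lowers the rank by the order of the submatrix. We use the following classical facts.

▶ **Theorem 1** (see [19], [20, Section 4.2], [15]).

1. *The rank of $\sum_{e\in E}x_ea_eb_e^T$ is $\lambda(A,B;\emptyset)$.*
2. *The rank of a mixed matrix can be computed in deterministic polynomial time.*
3. *Let $N$ arise from a matrix over $\mathbb K$ by adding $x_f$ to entry $(f,f)$ for each $f$ in a set $R$. There is a partition $R=P\mathbin{\dot\cup}Q$ such that deleting the rows in $Q$ and the columns in $P$ leaves a matrix of rank $\operatorname{rank}N-|R|$.*

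Part 3 is the König-type rank formula for mixed matrices. That formula minimizes, over sets of rows and columns covering all variables, the size of the set plus the rank of the remainder. Restoring a row or column raises the rank by at most one, so an inclusion-minimal cover is optimal.

Running times count operations in $\mathbb F$, and we assume that $\min\{|\mathbb F|,16k+9\}$ distinct field elements can be listed. For finite fields and for $\mathbb Q$, our algorithms also take polynomially many bit operations. We compute ranks of matrices over $\mathbb F[\tau]$, with $\tau$ a single indeterminate, by fraction-free elimination. This takes time polynomial in their size and degree.

## 3 Mixed matrices

In this section the uncertain part is an arbitrary $k\times k$ matrix $H$. Its entries may come from any extension field of $\mathbb F$, so they may include new indeterminates. The variables $x_e$ are always indeterminates over that extension.

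▶ **Theorem 2.** *There is a deterministic polynomial-time algorithm with the following behavior. Its input is a mixed matrix $M(x)$ over $\mathbb F$ and matrices $U,V$ over $\mathbb F$ with $k$ columns each. Its output is an integer $\alpha$ and a square matrix $C$ over $\mathbb F$ of order $m+2k$ such that, for every extension field $\mathbb K$ and every $H\in\mathbb K^{k\times k}$,*
$$\operatorname{rank}\big(M(x)+UHV^T\big)=\alpha+\operatorname{rank}\big(C+\operatorname{diag}(x_1,\dots,x_m,0_{k\times k},H)\big).\tag{1}$$
*We have $m\le(4k+1)^6$. If $|\mathbb F|\ge16k+9$, then $m\le2(4k+1)^2$.*

We first reach the form (1) and then remove variables one at a time.

### 3.1 Normal form and safe values

▶ **Lemma 3.** *If $M(x)$ has $n$ variables, then $\alpha$ and $C$ satisfying (1) with $m=n$ can be computed in deterministic polynomial time.*

**Proof.** Each of the following steps changes the rank by a known amount that does not depend on $H$.

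**Step 1:** Pass to the matrix
$$\begin{pmatrix}M(x)&U&0\\V^T&0&I_k\\0&I_k&H\end{pmatrix}.$$
Pivoting on its lower right $2k\times2k$ block gives $M(x)+UHV^T$. Call the rows and columns that do not meet $H$ *inner*.

**Step 2:** Delete any inner row that is a linear combination of other inner rows over $\mathbb F(x)$, and likewise for inner columns, until neither is possible. Theorem 1(2) provides the tests. Suppose that $p$ inner rows and $q$ inner columns remain, and that the $p\times q$ block they form has rank $\rho$. The inner rows are independent and only $k$ columns are not inner, so $p-\rho\le k$. Similarly, $q-\rho\le k$.

**Step 3:** Every minor has degree at most one in each variable. Hence we can find, one coordinate at a time, a point $\xi\in\{0,1\}^n$ at which the inner block still has rank $\rho$. Write the current matrix as $D+\widehat H+A\operatorname{diag}(x-\xi)B^T$, where $D,A,B$ are over $\mathbb F$ and $\widehat H$ is $H$ padded with zeros. The elements $y_e=1/(x_e-\xi_e)$ are again independent indeterminates. We pass to
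$$\begin{pmatrix}\operatorname{diag}(y)&B^T\\-A&D+\widehat H\end{pmatrix},$$
from which pivoting on $\operatorname{diag}(y)$ recovers the previous matrix.

**Step 4:** Pivot on a nonsingular $\rho\times\rho$ submatrix of the inner block of $D$. Its rows and columns contain only elements of $\mathbb F$, so only constants change. Apart from the rows and columns meeting $\operatorname{diag}(y)$ or $H$, at most $k$ rows and $k$ columns remain. Pad with zero rows and columns and rename $y$ as $x$. ◀

From now on let $n\ge1$, $s=n+2k$, $C\in\mathbb F^{s\times s}$, and
$$C_H=C+\operatorname{diag}(x_1,\dots,x_n,0_{k\times k},H).$$
For $c\in\mathbb F$, *setting $x_e$ to $c$* means substitution. *Setting $x_e$ to $\infty$* means deleting row and column $e$ and adding one to the rank. Neither operation can give a value larger than $\operatorname{rank}C_H$. For $\infty$, this is because a nonsingular submatrix stays nonsingular when it is bordered by row and column $e$. We call $(e,c)$ *safe* if the value equals $\operatorname{rank}C_H$ for all $\mathbb K$ and $H$.

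For $f\in[n]$ and a scalar $\theta$, define the linear forms
$$\ell_{f,\theta}(v)=(Cv)_f+\theta v_f,\qquad \ell_{f,\infty}(v)=v_f .$$
Thus $\ell_{f,x_f}$ is row $f$ of $C_H$. A subspace $\mathcal X\subseteq\mathbb K^s$ is *free on* $R\subseteq[n]$ if the restrictions to $\mathcal X$ of the forms $\ell_{f,x_f}$, $f\in R$, are independent over $\mathbb K(x)$. The whole space is free on $[n]$, because the leading $n\times n$ minor of $C_H$ contains the monomial $x_1\cdots x_n$. Throughout, a tilde marks the corresponding object for $C^T$.

▶ **Lemma 4.** *If $(e,c)$ is not safe, then there are an extension field $\mathbb K$, a partition $[n]\setminus\{e\}=P\mathbin{\dot\cup}Q$, and subspaces $\mathcal X,\widetilde{\mathcal X}\subseteq\mathbb K^s$ with the following properties.*

1. *$\mathcal X$ is free on $Q\cup\{e\}$. The form $\ell_{e,c}$ and the forms $\ell_{f,0},\ell_{f,\infty}$ for $f\in P$ vanish on $\mathcal X$.*
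2. *The same holds for $\widetilde{\mathcal X}$ with respect to $C^T$, with $P$ and $Q$ exchanged.*

**Proof.** Choose $\mathbb K$ and $H$ for which the value drops. The leading $n\times n$ block of $C_H$ extends to a nonsingular submatrix $N$ of order $\operatorname{rank}C_H$. Setting $x_e$ to $c$ in $N$, by substitution or deletion, gives a singular square matrix. Let $r$ be its order.

By Theorem 1(3), there is a partition $P\mathbin{\dot\cup}Q$ of $[n]\setminus\{e\}$ such that deleting rows $Q$ and columns $P$ from this singular matrix leaves a matrix $D$ over $\mathbb K$ of rank at most $r-n$. Let $\mathcal X$ be the right kernel of $D$, padded with zero coordinates. Then
$$\dim\mathcal X\ge(r-|P|)-(r-n)=|Q|+1 .$$

Let $v\in\mathcal X$. For $f\in P$ we have $v_f=0$, and row $f$ of $D$ gives $(Cv)_f=0$. We also have $\ell_{e,c}(v)=0$, by row $e$ if $c\in\mathbb F$ and by the deletion of column $e$ if $c=\infty$. The rows of $N$ with index larger than $n$ vanish on $v$ as well. Hence $Nv$ can be nonzero only in the rows $f\in Q\cup\{e\}$, where it equals $\ell_{f,x_f}(v)$. Since $N$ is nonsingular, these $|Q|+1$ forms have rank $\dim\mathcal X$ on $\mathcal X$, so they are independent.

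For $\widetilde{\mathcal X}$, apply the same argument to the left kernel of $D$. ◀

### 3.2 Explicit solution spaces

We cannot search through all choices of $H$ and $P$. Instead, we translate Lemma 4 into equations that depend only on $C$. We replace vectors by vectors of polynomials and give each variable two values, each used on its own block of evaluation points.

Let $\tau$ be an indeterminate over all fields considered so far, and let $\mathbb L=\mathbb F(\tau)$. A vector $t\in\mathbb F[\tau]^n$ is *admissible* if each $t_f$ differs from $\tau$ and has a nonzero derivative.

▶ **Lemma 5.** *Let $\mathcal X\subseteq\mathbb K^s$ be free on $R$ and let $t$ be admissible. Any $q$ of the $2|R|$ forms $\ell_{f,t_f},\ell_{f,\tau}$ with $f\in R$, restricted to $\mathcal X$, span a space of dimension at least $q/2$ over $\mathbb K(\tau)$.*

**Proof.** Write all forms in coordinates with respect to a $\mathbb K$-basis of $\mathcal X$. For $R'\subseteq R$, let $S(R')$ be the span of the forms $\ell_{f,0},\ell_{f,\infty}$ with $f\in R'$. Freeness gives $\dim S(R')\ge|R'|$.

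Let $S$ be the span of the chosen forms, and let $R_i$ be the set of indices for which exactly $i$ forms were chosen. Since $t_f\ne\tau$, we have $S(R_2)\subseteq S$. Take a basis of $S(R_2)$ with coordinates in $\mathbb K$ and extend it by $r$ vectors to a basis of $S$. Let $S^+$ be spanned by $S$ and the derivatives of these $r$ vectors with respect to $\tau$.

By the product rule, $S^+$ contains the derivative of every vector of $S$. The derivative of a chosen form with index $f$ is a nonzero multiple of $\ell_{f,\infty}$. Therefore $S^+\supseteq S(R_1\cup R_2)$, and
$$2\dim S=\dim S(R_2)+\big(\dim S(R_2)+2r\big)\ge|R_2|+(|R_1|+|R_2|)=q.\qquad◀$$

Fix
$$\kappa=4k+1,\qquad h=4ns,\qquad d=2h+4n,$$
and the disjoint blocks $T_j=\{\tau^{jh+i}:0\le i<h\}$ for $j\in[2n]$. We identify a vector $\psi(z)$ of $s$ polynomials of degree less than $d$ with its coefficient vector of length $sd$. Define $h\times sd$ matrices by
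$$L_f(\theta)\psi=\big(\ell_{f,\theta}(\psi(b))\big)_{b\in T_{2f-1}},\qquad G_f\psi=\big(\ell_{f,\tau}(\psi(b))\big)_{b\in T_{2f}},\qquad \Pi_f=L_f(\infty).$$
For finite $\theta$ we have $L_f(\theta)=L_f(0)+\theta\Pi_f$. The matrix $\Pi_f$ is the same for $C$ and $C^T$.

▶ **Lemma 6.** *Let $\mathcal X\subseteq\mathbb K^s$ be free on $R$ and let $t$ be admissible. As $\psi$ ranges over the vector polynomials of degree less than $d$ with coefficients in $\mathcal X\otimes\mathbb K(\tau)$, the tuple $(L_f(t_f)\psi,G_f\psi)_{f\in R}$ takes every value in $\mathbb K(\tau)^{2h|R|}$.*

**Proof.** Let $g_j$ be the form used on block $T_j$, restricted to $\mathcal X$, for the $2|R|$ blocks in question. If the map is not onto, there are scalars $\mu_b$, not all zero, such that $\sum_j\sum_{b\in T_j}\mu_bb^ig_j=0$ for $0\le i<d$. Put
$$\phi_j(z)=\sum_{b\in T_j}\frac{\mu_b}{1-bz}.$$
Then $\sum_j\phi_jg_j$ vanishes to order at least $d$ at $z=0$.

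Let $J=\{j:\phi_j\ne0\}$, which is nonempty, and let $w$ be the dimension of the span of the $g_j$ with $j\in J$. By Lemma 5, $|J|/2\le w\le2n$. The functions $\phi_j$, $j\in J$, have disjoint sets of poles and are thus linearly independent. So are the coordinates $u_1,\dots,u_w$ of $\sum_j\phi_jg_j$ in a basis of that span, since they arise from the $\phi_j$ through a matrix of rank $w$. After a change of basis, the $u_i$ have distinct orders $o_i\ge d$ at zero. Consider
$$\Delta(z)=\det\big(u_i(\tau^lz)\big)_{i\in[w],\ 0\le l<w}.$$
The coefficient of $z^{o_1+\dots+o_w}$ is a nonzero multiple of the Vandermonde determinant of $\tau^{o_1},\dots,\tau^{o_w}$, and there are no lower terms. Hence $\Delta$ is nonzero and has order at least $wd$.

By the Cauchy–Binet formula, $\Delta$ is a linear combination of products $\prod_{l<w}\phi_{j_l}(\tau^lz)$ with distinct $j_l\in J$. Let $D_j(z)=\prod_{i=0}^{h+w-2}(1-\tau^{jh+i}z)$. For $0\le l<w$, the product $D_j(z)\phi_j(\tau^lz)$ is a polynomial of degree less than $\deg D_j$. Thus $\Delta\prod_{j\in J}D_j$ is a nonzero polynomial of degree at most
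$$|J|(h+w-1)<2w(h+2n)=wd .$$
It is also divisible by $z^{wd}$, a contradiction. ◀

For any $t\in\mathbb L^n$, let $\mathcal W(t)\subseteq\mathbb L^{sd}$ be the common kernel of all $L_f(t_f)$ and $G_f$. If $t$ is admissible, Lemma 6 with $\mathcal X=\mathbb F^s$ shows that these $2nh$ equations are independent. Hence
$$\dim\mathcal W(t)=\dim\widetilde{\mathcal W}(t)=sd-2nh=\kappa h.\tag{2}$$

For admissible $t$, an index $e\in[n]$, and $c\in\mathbb F\cup\{\infty\}$, let $\mathcal E(t,e,c)$ be the following system in two unknown $sd\times h$ matrices $\Psi,\widetilde\Psi$.

- (E1) $G_f\Psi=0$ for all $f$; $L_f(t_f)\Psi=0$ for $f\ne e$; $L_e(t_e)\Psi=I_h$; and $L_e(c)\Psi=0$.
- (E2) The same equations hold for $\widetilde\Psi$, with $\widetilde G_f$ and $\widetilde L_f$.
- (E3) $\Pi_f\Psi\otimes\Pi_f\widetilde\Psi=0$ for $f\ne e$.

Put $\gamma_c=1/(t_e-c)$ for $c\in\mathbb F$, and $\gamma_\infty=0$. These values are pairwise distinct. Linear combinations of (E1) and (E2) give
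$$\Pi_e\Psi=\Pi_e\widetilde\Psi=\gamma_cI_h.\tag{3}$$

▶ **Lemma 7.** *If $t$ is admissible and $(e,c)$ is not safe, then $\mathcal E(t,e,c)$ has a solution over an extension of $\mathbb L$.*

**Proof.** Take the objects of Lemma 4. By Lemma 6, we can choose the columns of $\Psi$ with coefficients in $\mathcal X\otimes\mathbb K(\tau)$ so that $L_f(t_f)\Psi$ and $G_f\Psi$ have the required values for all $f\in Q\cup\{e\}$. The other equations of (E1) hold because the corresponding forms vanish on $\mathcal X$. For the same reason, $\Pi_f\Psi=0$ for $f\in P$. Symmetrically, we find $\widetilde\Psi$ satisfying (E2) with $\Pi_f\widetilde\Psi=0$ for $f\in Q$. This gives (E3). ◀

### 3.3 Fields with at least $16k+9$ elements

Here we test for safety by comparing the dimensions of two spaces. A suitable choice of $t$ ensures that some pair passes the test.

▶ **Lemma 8.** *Let $\Sigma\subseteq\mathbb F$ have $16k+9$ elements. If $n>2\kappa^2$, then a safe pair $(e,c)$ with $c\in\Sigma\setminus\{-C_{ee}\}$ can be found in deterministic polynomial time.*

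**Proof.** For any $t\in\mathbb L^n$ define
$$\begin{aligned}Z(t)&=\{\omega\in\mathcal W(t)\otimes\widetilde{\mathcal W}(t):(\Pi_f\otimes\Pi_f)\omega=0\text{ for all }f\},\\ Z_e(t)&=\{\omega\in\mathcal W(t)\otimes\widetilde{\mathcal W}(t):(\Pi_f\otimes\Pi_f)\omega=0\text{ for all }f\ne e\}.\end{aligned}$$
Let $\delta_e(t)=\dim Z_e(t)-\dim Z(t)$. This is the dimension of the image of $Z_e(t)$ under $\Pi_e\otimes\Pi_e$. We write $t[e\to\theta]$ for $t$ with coordinate $e$ replaced by $\theta$.

▶ **Claim 1.** *If $t$ is admissible, $c\in\mathbb F$, and $\delta_e(t[e\to c])<h^2$, then $(e,c)$ is safe.*

Otherwise take a solution from Lemma 7. After extending scalars, which does not change dimensions, the columns of $\Psi\otimes\widetilde\Psi$ lie in $Z_e(t[e\to c])$. By (3), their images under $\Pi_e\otimes\Pi_e$ form the matrix $\gamma_c^2I_{h^2}$, of rank $h^2$. This contradiction proves the claim.

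Let $\Lambda=2(\kappa+1)h^2$.

▶ **Claim 2.** *Fix an admissible $t$ and an index $e$. Let $y(\theta)$ be either of the functions $\dim Z(t[e\to\theta])$ and $\dim Z_e(t[e\to\theta])$, and let $y_0$ be its minimum on $\mathbb L$. Then $\sum_{\theta\in\mathbb L}(y(\theta)-y_0)\le\Lambda$.*

Define $\mathcal V$ like $\mathcal W(t)$, but omit the $h$ equations given by $L_e(t_e)$. Both $\mathcal V$ and $\widetilde{\mathcal V}$ have dimension $(\kappa+1)h$, and they do not depend on $\theta$. Within $\mathcal V\otimes\widetilde{\mathcal V}$, the space in question is the common kernel of $L_e(\theta)\otimes\mathrm{id}$, of $\mathrm{id}\otimes\widetilde L_e(\theta)$, and of maps that do not depend on $\theta$. It is thus the kernel of a matrix in which $\Lambda$ rows are affine in $\theta$ and the others are constant.

Choose a largest minor of this matrix that is a nonzero polynomial in $\theta$. Its degree is at most $\Lambda$, and its order is the maximum rank because $\mathbb L$ is infinite. A value of $\theta$ at which the rank drops by $j$ is a root of multiplicity at least $j$. This proves the claim.

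We choose $t$ by local search. Let $\Theta=\{\tau+\tau^j:2\le j\le\Lambda+2\}$; all vectors in $\Theta^n$ are admissible. Start with any of them, and change a single coordinate within $\Theta$ as long as this lowers $\dim Z(t)$. By (2), there are at most $\kappa^2h^2$ changes. Since $|\Theta|>\Lambda$, Claim 2 shows that the minimum along each coordinate is attained in $\Theta$. The final vector $t$ therefore satisfies
$$\dim Z(t[e\to\theta])\ge\dim Z(t)\qquad\text{for all }e\in[n],\ \theta\in\mathbb L.\tag{4}$$

The subspaces $Z_e(t)/Z(t)$ form a direct sum. Indeed, if $\omega_e\in Z_e(t)$ and $\sum_e\omega_e\in Z(t)$, then applying $\Pi_f\otimes\Pi_f$ shows that $\omega_f\in Z(t)$ for each $f$. Hence $\sum_e\delta_e(t)\le\kappa^2h^2$, and some $e$ has $\delta_e(t)<h^2/2$.

The set $\Sigma\setminus\{-C_{ee}\}$ has at least $4(\kappa+1)$ elements. By Claim 2, one of them, say $c$, satisfies
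$$\dim Z_e(t[e\to c])\le\dim Z_e(t)+\frac{\Lambda}{4(\kappa+1)}=\dim Z_e(t)+\frac{h^2}2 .$$
Together with (4), this gives $\delta_e(t[e\to c])<h^2$.

We find such a pair by trying all candidates, and it is safe by Claim 1. Every dimension used by the algorithm is the nullity of an explicit matrix over $\mathbb F[\tau]$ of polynomial size and degree. ◀

### 3.4 Arbitrary fields

Over a small field we cannot average over many values of $c$. We use a larger tensor product instead, together with the fact that any two majorities of $\{0,1,\infty\}$ intersect.

▶ **Lemma 9.** *Over any field $\mathbb F$, if $n>\kappa^6$, then a safe pair $(e,c)$ with $c\in\{0,1,\infty\}$ can be found in deterministic polynomial time.*

**Proof.** Fix $t_f=\tau+1$ for all $f$, and write $\mathcal W=\mathcal W(t)$. Regard the equations of $\mathcal E(t,e,c)$ as polynomials over $\mathbb L$ in the entries of $\Psi$ and $\widetilde\Psi$. Let $\mathcal J(e,c)$ be the linear span of all products, of degree at most six, of one of these polynomials with a monomial. Call $(e,c)$ *refuted* if $1\in\mathcal J(e,c)$. This can be tested by solving a linear system of polynomial size.

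If a pair is refuted, its system has no solution over any extension of $\mathbb L$, so the pair is safe by Lemma 7. It remains to show that some pair is refuted.

▶ **Claim 3.** *If none of $(e,0),(e,1),(e,\infty)$ is refuted, then there is a matrix $\Omega_e$ with $h^6$ columns, all in $\mathcal W^{\otimes3}\otimes\widetilde{\mathcal W}^{\otimes3}$, such that $\Pi_e^{\otimes6}\Omega_e$ is nonsingular and $\Pi_f^{\otimes6}\Omega_e=0$ for $f\ne e$.*

Write the three systems in disjoint unknowns $\Psi_c,\widetilde\Psi_c$. For each $c$ there is a linear functional $\varphi_c$ on the polynomials of degree at most six in $\Psi_c,\widetilde\Psi_c$ that vanishes on $\mathcal J(e,c)$ and has $\varphi_c(1)=1$. Define a linear functional $\varphi$ on the polynomials of total degree at most six in all unknowns by
$$\varphi(p_0p_1p_\infty)=\varphi_0(p_0)\varphi_1(p_1)\varphi_\infty(p_\infty),$$
where $p_c$ is a monomial in $\Psi_c,\widetilde\Psi_c$. Then $\varphi(1)=1$, and $\varphi$ vanishes on every multiple of degree at most six of any equation of the three systems. Obtain $\Omega_e$ by applying $\varphi$ to each entry of
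$$(\Psi_0-\Psi_1)\otimes(\Psi_1-\Psi_\infty)\otimes(\Psi_\infty-\Psi_0)\otimes(\widetilde\Psi_0-\widetilde\Psi_1)\otimes(\widetilde\Psi_1-\widetilde\Psi_\infty)\otimes(\widetilde\Psi_\infty-\widetilde\Psi_0).$$

First, the values that (E1) prescribes for $L_f(t_f)\Psi_c$ and $G_f\Psi_c$ do not depend on $c$, even for $f=e$. Applying $L_f(t_f)$ or $G_f$ in one of the first three factors thus turns that factor into a difference of equations, and $\varphi$ sends the result to zero. The last three factors behave in the same way by (E2). Hence the columns of $\Omega_e$ lie in the stated space.

Second, apply $\Pi_e^{\otimes6}$. By (3), we may replace the six factors by constant matrices one after another without changing the value of $\varphi$. This gives
$$\Pi_e^{\otimes6}\Omega_e=(\gamma_0-\gamma_1)^2(\gamma_1-\gamma_\infty)^2(\gamma_\infty-\gamma_0)^2\,I_{h^6},$$
which is nonsingular.

Third, apply $\Pi_f^{\otimes6}$ for $f\ne e$ and expand the product into $64$ terms. No index $c$ occurs in all three differences. In each term, the first three factors therefore use at least two different indices, and so do the last three. Some $c$ is used in both halves. Every entry of the term is then a multiple of an entry of $\Pi_f\Psi_c\otimes\Pi_f\widetilde\Psi_c$, and $\varphi$ sends it to zero by (E3). This proves the claim.

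If no pair were refuted, the $nh^6$ columns of $\Omega_1,\dots,\Omega_n$ would be linearly independent, as we see by applying each $\Pi_f^{\otimes6}$ to a linear dependence. By (2) they lie in a space of dimension $\kappa^6h^6$, contradicting $n>\kappa^6$. ◀

**Proof of Theorem 2.** Apply Lemma 3, and keep track of all rank offsets in $\alpha$.

Suppose that $|\mathbb F|\ge16k+9$, and fix a set $\Sigma$ as in Lemma 8. While $n>2\kappa^2$, find a pair $(e,c)$ by that lemma, set $x_e$ to $c$, and pivot on the nonzero entry $C_{ee}+c$. Row and column $e$ contain only constants, so the result is in normal form with $n-1$ variables. Over $\mathbb Q$ we take $\Sigma=\{0,\dots,16k+8\}$. The constants at every stage are quotients of minors of the first normal form with elements of $\Sigma$ added to its diagonal, so their bit length stays polynomial.

Otherwise $\mathbb F$ is finite. While $n>\kappa^6$, find a pair $(e,c)$ by Lemma 9 and set $x_e$ to $c$. The result is a mixed matrix with $n-1$ variables plus $H$ in its lower right corner, and Lemma 3 restores the normal form with the same $k$. ◀

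## 4 Matroid intersection

We now apply Theorem 2, placing the variables of the uncertain elements in $H$.

### 4.1 Linear matroid intersection

The output of Theorem 2 has a constant part. To turn it back into a pair of matroids, we scale its rows and columns by new variables.

▶ **Theorem 10.** *Let $A,B$ be matrices over a field $\mathbb F$ with columns indexed by $E$, and let $F\subseteq E$ have size $k$. In deterministic polynomial time one can compute an integer $\alpha$ and matrices $A',B'$ over $\mathbb F$, with columns indexed by a set $E'\supseteq F$ and at most $|E'|$ rows, such that*
$$\lambda(A,B;F')=\alpha+\lambda(A',B';F')\qquad\text{for all }F'\subseteq F.$$
*We have $|E'|\le4(4k+1)^6+7k$. If $|\mathbb F|\ge16k+9$, then $|E'|\le8(4k+1)^2+7k$.*

**Proof.** Let $M(x)=\sum_{e\in E\setminus F}x_ea_eb_e^T$, and let $U,V$ consist of the columns of $A,B$ indexed by $F$. For $F'\subseteq F$, let $H_{F'}$ be the diagonal matrix with a new indeterminate $y_e$ for $e\in F\setminus F'$ and zero for $e\in F'$. By Theorem 1(1),
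$$\lambda(A,B;F')=\operatorname{rank}\big(M(x)+UH_{F'}V^T\big).$$
Theorem 2 gives an integer $\alpha_0$ and a matrix $C$ of order $s=m+2k$ such that this equals $\alpha_0+\operatorname{rank}(C+X_{F'})$, where $X_{F'}=\operatorname{diag}(x_1,\dots,x_m,0_{k\times k},H_{F'})$.

Let $D_1,D_2,D_3$ be $s\times s$ diagonal matrices of new variables, and put
$$N_{F'}=\begin{pmatrix}D_1&CD_2\\D_3&X_{F'}\end{pmatrix}.$$
Pivoting on $D_1$ and rescaling rows and columns yields
$$\operatorname{rank}N_{F'}=s+\operatorname{rank}\big(C-D_1D_3^{-1}X_{F'}D_2^{-1}\big)=s+\operatorname{rank}(C+X_{F'}).$$
The second equality holds because the two diagonal matrices have the same support and the nonzero entries of each are algebraically independent over $\mathbb F$.

The entries of $N_\emptyset$ are homogeneous linear forms, and each variable occurs in a single column. Hence $N_\emptyset=\sum_{v\in E'}v\,a'_v(b'_v)^T$, where $E'$ is its set of variables. These vectors are the columns of $A'$ and $B'$, and we identify $y_e$ with $e\in F$. Deleting $F'$ turns $N_\emptyset$ into $N_{F'}$, so Theorem 1(1) proves the equation with $\alpha=\alpha_0-s$. There are $2s$ rows, and $|E'|=3s+m+k=4m+7k$. ◀

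If only the length of the encoding matters, we may enlarge a small field first.

▶ **Corollary 11.** *If $\mathbb F$ is finite, the values $\lambda(A,B;F')$ for all $F'\subseteq F$ can be encoded by an integer offset and $\mathcal O(k^4\log(k|\mathbb F|))$ bits. Both the encoding and the extraction of a value take deterministic polynomial time.*

**Proof.** If $|\mathbb F|<16k+9$, construct by exhaustive search an extension with between $16k+9$ and $(16k+9)^2$ elements. This does not change the matroids. Now apply Theorem 10. ◀

A randomized $2k\times2k$ encoding as in [8] can be recovered from $C$ by substituting random values for $x_1,\dots,x_m$ and pivoting on the leading $m\times m$ block. Only $2^k+1$ minors, each of degree at most $m$ in $x$, must stay nonzero. By the Schwartz–Zippel lemma, a field with $2^pm(2^k+1)$ elements suffices for error probability $2^{-p}$.

### 4.2 Bounded weights

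Weights can be removed by the following *unfolding*, which we state for linear matroids. Let $u_1,\dots,u_W$ be the unit vectors of $\mathbb F^W$.

▶ **Theorem 12** (Dudeja and Grilnberger [7, Section 3.1]). *Let $w\colon E\to\{0,\dots,W\}$. Replace each $e\in E$ by elements $(e,i)$ for $i\in[w(e)]$, represented by $a_e\otimes u_i$ in the first matroid and by $b_e\otimes u_{w(e)+1-i}$ in the second. The maximum size of a common independent set of the new matroids equals the maximum weight of a common independent set of the original ones.*

Since Theorem 2 allows an arbitrary matrix $H$, it also covers uncertain weights. Weight zero models an absent element.

▶ **Theorem 13.** *Let $A,B,F$ be as in Theorem 10, and let weights in $\{0,\dots,W\}$ be given on $E\setminus F$, where $W\ge1$. In deterministic time polynomial in the input size and $W$, one can compute an integer and a square matrix over $\mathbb F$ of order $\mathcal O(k^6W^6)$ with the following property. For any weights in $\{0,\dots,W\}$ on $F$, the maximum weight of a common independent set can be extracted from them in deterministic polynomial time. If $|\mathbb F|\ge16kW+9$, the order is $\mathcal O(k^2W^2)$.*

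**Proof.** By Theorems 12 and 1(1), the maximum weight is the rank of
$$\sum_{e\in E}\sum_{i=1}^{w(e)}x_{e,i}\,(a_e\otimes u_i)(b_e\otimes u_{w(e)+1-i})^T.$$
Let $M(x)$ be the part of this sum with $e\notin F$. Let $U$ and $V$ have the $kW$ columns $a_e\otimes u_i$ and $b_e\otimes u_i$, respectively, for $e\in F$ and $i\in[W]$. The rest of the sum is $UHV^T$, where $H$ has entry $x_{e,i}$ in position $((e,i),(e,w(e)+1-i))$ for $i\in[w(e)]$, and zeros elsewhere. Only $H$ depends on the uncertain weights. Apply Theorem 2 with $kW$ in place of $k$, and extract values by Theorem 1(2). ◀

## 5 Conclusion

We have shown that LINEAR MATROID INTERSECTION with $k$ uncertain elements can be reduced deterministically to an instance over the same field with polynomially many elements in $k$. The reduction never needs an exact representation of a transversal matroid, because it leaves some variables in place and certifies a safe value for each of the others.

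Several questions remain. We do not know whether $\mathcal O(k^2)$ elements suffice over every field, or whether a deterministic algorithm can match the $2k\times2k$ size of the randomized encoding. Our weighted result depends polynomially on $W$ rather than on $\log W$. Finally, Lemma 4 relies on a König-type rank formula, so a deterministic result for LINEAR MATROID PARITY would need a different description of unsafe values.
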